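\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\calH}{\mathcal{H}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assum}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An elementary convergence proof for networks steered to a Cournot-Nash equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of a theorem of De Persis and Monshizadeh, which states that a distributed pricing mechanism drives a nonlinear second-order network to a Cournot-Nash equilibrium. The assumptions are theirs: connected graphs, continuously differentiable and strictly convex coupling potentials, linear-quadratic costs and utilities, and a feasible steady state. The proof integrates the controller equation once and differentiates one quadratic form. This bounds the energy of the closed loop by a constant times $1/t$, and global asymptotic stability follows. Neither an invariance principle nor a classification of the equilibria is needed.
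\end{abstract}

\section{Introduction}

Distributed averaging integral controllers are a standard means of bringing a network to an economically optimal steady state when the demand is not fully known, most notably in power systems \cite{simpson,trip}. De Persis and Monshizadeh \cite{dpm} designed a controller of this kind for producers that compete in the sense of Cournot. Its state is a vector of local prices. Their main result \cite[Theorem 3]{dpm} says that, for strictly convex couplings and under a feasibility assumption, the closed loop is asymptotically stable, and that a suitable choice of gains makes productions, demands and prices tend to their Cournot-Nash values.

The obstacle in the analysis of such loops is that the natural energy function, a Bregman distance to the equilibrium \cite{bregman,jayawardhana}, has a derivative that is only negative semidefinite. Earlier work deals with this in two ways. The first, followed in \cite{trip,dpm}, is LaSalle's invariance principle. In \cite{dpm} one argues that the relevant invariant set consists of equilibria, and then appeals to two earlier results that characterize all equilibria and establish uniqueness \cite[Lemma 3, Proposition 4]{dpm}. This route gives no rate of convergence.

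The second way is to make the energy strictly decreasing by adding a small cross term that contains the gradient of the potential \cite{schiffer,weitenberg}. For power networks this yields local exponential convergence \cite{weitenberg}. It requires showing that a block matrix involving the Hessian of the potential is positive definite for small enough parameters. Hence it does not apply as it stands to the potentials of \cite{dpm}, which need not have a Hessian.

This note takes a more direct route. Since the controller is linear, integrating it once gives an exact linear relation between the price error, its primitive, and the positions of the nodes. Because of this relation, the mixed terms in the derivative of one explicit quadratic form cancel, and the energy is seen to be integrable in time. This single computation replaces the invariance principle, the study of the invariant set, and the two results on equilibria. Uniqueness of the equilibrium becomes a consequence of the theorem instead of an input to it. The proof needs no Hessian, no small parameter and no uniqueness of solutions, and it gives a rate at no extra cost.

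Several ingredients are borrowed. The energy function and the identities of Section~\ref{s:cournot} are those of \cite{dpm}, and are derived again here. Schiffer, D\"orfler and Fridman \cite[Section 3.2]{schiffer} integrate a weighted sum of the controller equations to eliminate one variable; we integrate the whole vector equation. The product of position and momentum is the classical virial of mechanics. Its use together with convexity is familiar from the heavy ball with friction \cite{alvarez}, for which rates of order $1/t$ are known, see e.g.\ \cite{attouch}. Our contribution is the observation that, after the integration, this device applies to the whole closed loop.

Section~\ref{s:cournot} describes the Cournot-Nash solution. Section~\ref{s:main} states and proves the theorem. Section~\ref{s:case} treats locally convex couplings and a power network, and Section~\ref{s:end} concludes.

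\section{Cournot competition}\label{s:cournot}

Each node $i\in\{1,\dots,n\}$ hosts a producer with output $P_{gi}$ and a consumer with demand $P_{di}$. Their cost and utility are
\[
C_{gi}=\tfrac12 Q_{gi}P_{gi}^2+b_{gi}P_{gi},\quad
U_i=-\tfrac12 Q_{di}P_{di}^2+b_{di}P_{di},
\]
with $Q_{gi},b_{gi},Q_{di},b_{di}>0$. We collect these quantities in diagonal matrices $Q_g,Q_d$ and vectors $b_g,b_d,P_g,P_d$, write $\ones$ for the all-ones vector, and set
\begin{equation}\label{e:ab}
\alpha^*=\frac{1}{\ones^\top Q_d^{-1}\ones},\qquad
\beta^*=\alpha^*\,\ones^\top Q_d^{-1}b_d .
\end{equation}
The \emph{Cournot-Nash solution} of \cite[Eq.~(29)]{dpm} is the triple
\begin{subequations}\label{e:cn}
\begin{align}
P_g^\star&=\big(\alpha^*(I+\ones\ones^\top)+Q_g\big)^{-1}(\beta^*\ones-b_g),\label{e:cn-g}\\
p^\star&=\beta^*-\alpha^*\ones^\top P_g^\star,\label{e:cn-p}\\
P_d^\star&=Q_d^{-1}(b_d-\ones p^\star).\label{e:cn-d}
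\end{align}
\end{subequations}
Only two of its properties will be used.

\begin{lem}\label{l:cn}
The triple \eqref{e:cn} satisfies
\[
(\alpha^*I+Q_g)P_g^\star=\ones p^\star-b_g,\qquad
\ones^\top P_d^\star=\ones^\top P_g^\star .
\]
\end{lem}

\begin{proof}
By \eqref{e:cn-g}, $(\alpha^*I+Q_g)P_g^\star=\ones(\beta^*-\alpha^*\ones^\top P_g^\star)-b_g$, which is the first identity by \eqref{e:cn-p}. By \eqref{e:cn-d}, \eqref{e:ab} and \eqref{e:cn-p}, $\ones^\top P_d^\star=(\beta^*-p^\star)/\alpha^*=\ones^\top P_g^\star$.
\end{proof}

\begin{remark}
The profit $(\beta^*-\alpha^*\ones^\top P_g)P_{gi}-C_{gi}$ of producer $i$ is concave in $P_{gi}$, and the first identity says that its derivative in $P_{gi}$ vanishes at $P_g^\star$. Likewise, $P_{di}^\star$ maximizes $U_i-p^\star P_{di}$. Thus \eqref{e:cn} is an equilibrium of the Cournot game with this affine price whenever $P_g^\star$ and $P_d^\star$ are nonnegative. No sign condition is needed below.
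\end{remark}

\section{Convergence to the Cournot-Nash solution}\label{s:main}

\subsection{Network dynamics}

The nodes are the vertices of a connected undirected graph. Node $i$ has position $x_i$ and velocity $y_i$. Each edge $\{i,j\}$, oriented arbitrarily, stores the energy $H_{ij}(x_i-x_j)$, where $H_{ij}:\R\to\R$ is continuously differentiable and strictly convex. The positions relative to node $n$ are $\zeta=E^\top x$, where $E^\top=[\,I_{n-1}\;\;{-\ones}\,]$. Note that $E^\top\ones=0$ and $\im E=\ones^\perp$. With the convention $\zeta_n=0$, the total potential is
\[
H_\zeta(\zeta)=\sum_{\{i,j\}}H_{ij}(\zeta_i-\zeta_j),\qquad \zeta\in\R^{n-1}.
\]
It is strictly convex, because on a connected graph the differences along the edges determine $\zeta$. The network obeys
\begin{subequations}\label{e:net}
\begin{align}
\dot\zeta&=E^\top y,\\
M\dot y&=-Dy-E\nabla H_\zeta(\zeta)+P_g-P_d,
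\end{align}
\end{subequations}
where $M=\diag(m_i)$ and $D=\diag(d_i)$ with $m_i,d_i>0$.

\subsection{Dynamic pricing mechanism}

The mechanism of \cite{dpm} updates a vector $p\in\R^n$ of local prices, which in turn fixes production and demand:
\begin{subequations}\label{e:ctrl}
\begin{gather}
T\dot p=-Lp-Ay,\qquad A:=K+Q_d^{-1},\\
P_g=K(p-b_g),\qquad P_d=Q_d^{-1}(b_d-p).\label{e:out}
\end{gather}
\end{subequations}
Here $T$ and $K$ are diagonal and positive definite, and $L$ is the weighted Laplacian of a connected undirected communication graph. Thus $L=L^\top\ge0$, $L\ones=0$ and $\im L=\ones^\perp$. Equations \eqref{e:net}--\eqref{e:ctrl} are the closed loop \cite[Eq.~(40)]{dpm}. The right-hand side is continuous, so solutions exist, and our statements concern every maximal solution.

Let $q$ be the common price at which total production equals total demand, that is,
\begin{equation}\label{e:q}
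\ones^\top K(\ones q-b_g)=\ones^\top Q_d^{-1}(b_d-\ones q).
\end{equation}
This scalar linear equation has exactly one root, since $\ones^\top A\ones>0$. Denote by $\overline P_g,\overline P_d$ the values of \eqref{e:out} at $p=\ones q$, and let $E^+=(E^\top E)^{-1}E^\top$. The following feasibility condition is \cite[Assumption 3]{dpm}.

\begin{assum}\label{a:feas}
The equation $\nabla H_\zeta(\overline\zeta)=E^+(\overline P_g-\overline P_d)$ has a solution $\overline\zeta\in\R^{n-1}$.
\end{assum}

We can now state \cite[Theorem 3]{dpm}, in global form and with a rate added.

\begin{theorem}\label{t:main}
Under Assumption~\ref{a:feas}, the point $(\overline\zeta,0,\ones q)$ is the only equilibrium of \eqref{e:net}--\eqref{e:ctrl}, and it is globally asymptotically stable. Every solution satisfies $|y(t)|^2+|p(t)-\ones q|^2=O(1/t)$. If $K=(\alpha^*I+Q_g)^{-1}$, then $(P_g,P_d,p)$ tends to $(P_g^\star,P_d^\star,\ones p^\star)$, as given by \eqref{e:cn}.
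\end{theorem}

\begin{proof}
Put $z=\zeta-\overline\zeta$, $e=p-\ones q$ and
\[
\calH(z)=H_\zeta(\overline\zeta+z)-H_\zeta(\overline\zeta)-z^\top\nabla H_\zeta(\overline\zeta).
\]
The function $\calH$ is convex and vanishes at the origin together with its gradient, so
\begin{equation}\label{e:cvx}
0\le\calH(z)\le z^\top\nabla\calH(z).
\end{equation}
By \eqref{e:q}, $\overline P_g-\overline P_d\in\im E$, and Assumption~\ref{a:feas} gives $E\nabla H_\zeta(\overline\zeta)=\overline P_g-\overline P_d$. The closed loop therefore reads
\begin{subequations}\label{e:err}
\begin{align}
\dot z&=E^\top y,\label{e:err-z}\\
M\dot y&=-Dy-E\nabla\calH(z)+Ae,\label{e:err-y}\\
T\dot e&=-Le-Ay,\label{e:err-e}
\end{align}
\end{subequations}
and the energy $V=\frac12y^\top My+\frac12e^\top Te+\calH(z)$ satisfies
\begin{equation}\label{e:Vdot}
\dot V=-y^\top Dy-e^\top Le\le0 .
\end{equation}

\emph{Integrating the controller.} Given a solution, choose primitives $\xi$ of $y$ and $s$ of $e$ such that
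\begin{equation}\label{e:int}
E^\top\xi=z,\qquad A\xi+Ls=-Te .
\end{equation}
By \eqref{e:err-z} and \eqref{e:err-e}, it suffices to arrange this at $t=0$. There, take $\xi=\col(z,0)+\lambda\ones$, with the scalar $\lambda$ chosen so that $\ones^\top(A\xi+Te)=0$. A suitable $s$ then exists because $\im L=\ones^\perp$.

\emph{Decay of the energy.} Let
\[
W=\xi^\top My+\tfrac12\xi^\top D\xi+\tfrac12s^\top Ls .
\]
By \eqref{e:err-y} and \eqref{e:int},
\begin{align}
\dot W&=y^\top My+\xi^\top(M\dot y+Dy)+e^\top Ls\nonumber\\
&=y^\top My-z^\top\nabla\calH(z)+e^\top(A\xi+Ls)\nonumber\\
&=y^\top My-z^\top\nabla\calH(z)-e^\top Te.\label{e:Wdot}
\end{align}
Set $S=cV+W$ with $c=2\max_i m_i/d_i$, so that $cD\ge2M$. Then $S\ge\sum_i(d_i\xi_i+m_iy_i)^2/(2d_i)\ge0$, while \eqref{e:cvx}, \eqref{e:Vdot} and \eqref{e:Wdot} give
\[
\dot S\le-y^\top My-\calH(z)-e^\top Te\le-V .
\]
Since $V$ does not increase along the solution,
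\begin{equation}\label{e:rate}
t\,V(t)\le\int_0^tV(\tau)\,d\tau\le S(0).
\end{equation}

\emph{Stability and convergence.} By strict convexity, $V$ is positive at every $w=(z,y,e)\neq0$, so its minimum $v_r$ on the sphere $|w|=r>0$ is positive. As $V$ is convex and vanishes at $w=0$, we have $V\ge v_r|w|/r$ whenever $|w|\ge r$. By \eqref{e:Vdot}, solutions are therefore bounded and exist for all $t\ge0$, and $\{V<v_r\}$ is a forward invariant neighborhood of the origin inside the ball $|w|<r$. By \eqref{e:rate}, each solution lies in this neighborhood for $t>S(0)/v_r$. Since $r$ is arbitrary, the origin of \eqref{e:err} is globally asymptotically stable, and hence is the only equilibrium. The stated rate is contained in \eqref{e:rate}.

Finally, let $K=(\alpha^*I+Q_g)^{-1}$. By Lemma~\ref{l:cn} and \eqref{e:cn-d}, the values of \eqref{e:out} at $p=\ones p^\star$ are $P_g^\star$ and $P_d^\star$, and their totals agree. So $p^\star$ is the root $q$ of \eqref{e:q}, and $p\to\ones q$ gives the last claim.
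\end{proof}

\begin{remark}
To see where $W$ comes from, use \eqref{e:int} to eliminate $z$ and $e$. This gives
\[
M\ddot\xi+D\dot\xi=-\nabla_\xi F,\qquad L\dot s=-\nabla_sF,
\]
with $F=\calH(E^\top\xi)+\frac12(A\xi+Ls)^\top T^{-1}(A\xi+Ls)$. The closed loop thus moves as a mechanical system in the convex potential $F$, with friction matrices $D$ and $L$. The function $W$ is the virial $\xi^\top M\dot\xi$ plus half the quadratic form of the friction.
\end{remark}

\begin{remark}
Estimate \eqref{e:rate} does not use strictness. If the $H_{ij}$ are only convex and continuously differentiable, and Assumption~\ref{a:feas} holds, then \eqref{e:Vdot} still bounds $y$ and $e$. Hence $z$ grows at most linearly and solutions exist for all $t\ge0$. The assertions of Theorem~\ref{t:main} on $y$, $p$, $P_g$ and $P_d$ then remain true, although the equilibrium need not be unique.
\end{remark}

\section{Case study}\label{s:case}

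The power network considered in \cite{dpm} has potentials $H_{ij}(\theta)=-\gamma_{ij}\cos\theta$ with $\gamma_{ij}>0$, which are convex only locally. The same proof gives the local version of the theorem that this example calls for.

Let Assumption~\ref{a:feas} hold, and let $H_\zeta$ be continuously differentiable, but strictly convex only on a ball $|\zeta-\overline\zeta|\le\rho$. Identity \eqref{e:Vdot} does not depend on convexity. Hence a solution that starts with $|w|<\rho$ and $V<v_\rho$ never reaches the sphere $|w|=\rho$. Inside this sphere $V$ is convex and \eqref{e:cvx} holds, so the proof applies with $r\le\rho$. The equilibrium is locally asymptotically stable, and the rate and limits in Theorem~\ref{t:main} hold for all such solutions.

For the cosine potentials, such a $\rho$ exists as soon as $|\overline\zeta_i-\overline\zeta_j|<\pi/2$ on every line. With the four-area data of \cite[Table I]{dpm}, and $b_d$ raised by $25$ percent as in the experiment there, one finds $\alpha^*=9/14$. For $K=(\alpha^*I+Q_g)^{-1}$, equation \eqref{e:q} gives $q\approx4.99$, the price reported in \cite{dpm}. The weight in $S$ is $c=2\cdot5.22/1.60=6.525$. It does not depend on the lines, the communication graph or the gains.

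\section{Conclusions}\label{s:end}

Under the assumptions of \cite{dpm}, convergence to the Cournot-Nash solution follows from the energy balance \eqref{e:Vdot} and the identity \eqref{e:Wdot}. Together they bound the energy by a constant times $1/t$, so that neither limit sets nor other equilibria have to be examined. The cancellation in \eqref{e:Wdot} relies on the linearity of the pricing mechanism. Whether a similar identity exists for costs and utilities that are not quadratic is a question we leave open.

\end{document}
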